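# Mean-Field Chaos in Bounded-Gain Associative Memories with Independent Binary Patterns Is Not Extensive

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric associative memories have been proposed as interpretable continuous-time recurrent neural networks (CTRNNs), and chaos has been observed in them with four patterns. We determine how much more chaos can be obtained by adding patterns. We consider the noiseless mean-field dynamics of $M$ independent unbiased binary patterns, with arbitrary external fields and gain $\beta\|A\|\le K$, where $K>1$ is fixed. For $k$ large in terms of $K$, we prove that the $k$-th Lyapunov exponent at Lebesgue-almost every initial condition is at most $C(K-1)/\ln k$, however large $M$ is. We construct networks with $O(k)$ patterns that attain this bound, up to an absolute constant, on an open set. For large $M$, the maximal topological entropy is therefore of order $(K-1)M/\ln M$. Ordinary CTRNNs of the same gain can be extensively chaotic, so the two classes differ in expressive power.

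## Introduction

Large recurrent networks can sustain many unstable directions at once. In randomly coupled rate networks, a fixed fraction of the Lyapunov exponents stays of order one as the network grows. This extensive chaos was measured by Engelken et al. (2023) and derived at large size by Clark (2026).

Associative memories offer a more interpretable route to such dynamics. Aguilera et al. (2025) showed that the pattern overlaps of an asymmetric Hopfield network follow a CTRNN-like equation. They found chaos with four patterns through a genetic search guided by the leading Lyapunov exponents. Aguilera and De Martino (2026) later showed that extensively many dynamical attractors can be stored and retrieved individually. The closest limitation result concerns a single Gaussian population, where all latent variables share one gain and the possible attractors are severely restricted at any rank (Beiran et al., 2021). That argument uses rotational invariance, which binary patterns lack. To our knowledge, for binary patterns no bound on positive exponents was known beyond the elementary $\lambda_k\le K-1$, and no construction gave a growing number of them.

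In this work, we find the optimal order of the Lyapunov spectrum at fixed gain. Only a few overlaps can be large at one time, and the small ones respond almost linearly through a shared gain. Their weak nonlinearities can be amplified, but amplifying $k$ of them takes a time of order $\ln k$. We prove that this delay cannot be avoided and that it is the only obstruction, up to constants.

## Continuous-Time Recurrent Neural Networks and associative memories

An ordinary CTRNN with unit time constants is
$$\dot z=-z+\tanh(\theta+\mathsf Wz).\tag{1}$$
The associative model of Aguilera et al. (2025), in the limit of infinitely many spins, is
$$\dot m=-m+F(\Theta+Am),\qquad F(h)=\mathbb E[\xi\tanh(\xi\cdot h)],\tag{2}$$
with $\xi$ uniform on $\{\pm1\}^M$. We absorb $\beta$ into $\Theta$ and $A$, and call the operator norm $\|A\|$ the *gain*.

Let $\phi_t$ be the flow and $B_r$ the closed real ball of radius $r$ about the origin. Since $|F|\le1$, every orbit enters $B_2$ and stays there. We write $h_{\rm top}$ for the topological entropy on $B_2$, which bounds the Kolmogorov–Sinai entropy of every invariant measure. If $s_1\ge s_2\ge\cdots$ are the singular values of $D\phi_t(m)$, set
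$$\lambda_k=\limsup_{t\to\infty}\frac{\ln s_k}{t},\qquad \Lambda_k=\limsup_{t\to\infty}\frac{\ln(s_1\cdots s_k)}{t}\ \ge k\lambda_k .$$
Since $\|DF\|\le1$, we have $\lambda_1\le\|A\|-1$, so only gains above one matter. Throughout, $C,c>0$ are absolute constants and $C_K$ depends only on $K$. Their values may change between occurrences.

**Theorem 1.** *For every $K>1$ there is $k_0(K)$ with the following property. If $M\ge k\ge k_0$, $\|A\|\le K$ and $\Theta$ is arbitrary, then*
$$\Lambda_k\le C(K-1)\frac{k}{\ln k}\ \text{ at Lebesgue-almost every }m,\qquad h_{\rm top}\le C(K-1)\frac M{\ln M}.$$

**Theorem 2.** *For every $K>1$ and $M\ge M_0(K)$, there are $\Theta$, $A$ with $\|A\|\le K$, an index $k\ge cM$, and a nonempty open set of initial conditions on which*
$$\liminf_{t\to\infty}\frac{\ln s_k}{t}\ge\frac{c(K-1)}{\ln M}.$$
*This network has $h_{\rm top}\ge c(K-1)M/\ln M$.*

The qualifier "almost every" is necessary: for $A=KI$ and $\Theta=0$, all exponents at the origin equal $K-1$.

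**Corollary.** *Fix $K>1$. For every $\lambda>0$, at almost every initial condition, system (2) with gain at most $K$ has at most $\max\{k_0(K),e^{C(K-1)/\lambda}\}$ exponents above $\lambda$, whatever $M$ is. In contrast, for large $n$ there are $n$-neuron CTRNNs (1) with $\|\mathsf W\|\le K$ that have at least $n/C_K$ exponents above $1/C_K$ on an open set.*

*Proof.* The first claim follows from Theorem 1. For the second, take one network from Theorem 2, and let the columns of $S$ list $\{\pm1\}^M$. The CTRNN with $\mathsf W=2^{-M}S^\top AS$ and $\theta=S^\top\Theta$ has $\|\mathsf W\|=\|A\|$, and it projects onto (2) through $m=2^{-M}Sz$. Take disjoint copies of it. ∎

## Asymmetric associative memories as chaotic dynamical systems

The first four subsections prove Theorem 1, and the last proves Theorem 2. For complex vectors, $|z|$ is the Hermitian norm and $z\cdot w=\sum_a z_aw_a$ is bilinear.

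### Shared gain and band-limited approximation

We first dispose of large external fields. The Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds the probability that $\xi\cdot h$ lies in any unit interval by $C(\sum_a\min(h_a^2,1))^{-1/2}$. For $h=\Theta+Am$ with $m\in B_2$, this sum is at least $\frac12\sum_a\min(\Theta_a^2,1)-4K^2$. Also $\|DF(h)\|^2\le3\,\mathbb E\operatorname{sech}^4(\xi\cdot h)$. Hence, unless $\sum_a\min(\Theta_a^2,1)\le C_K$, the flow contracts $B_2$ and Theorem 1 is trivial.

We may therefore assume that at most $C_K$ entries of $\Theta$ exceed one in modulus. Setting these entries to zero gives a vector $\Theta'$ with $|\Theta'|\le C_K$. We write $\eta=\Theta'+Am$, so that $h=\Theta-\Theta'+\eta$.

The poles of $F$ approach the real space as $M$ grows, so we work with entire approximations. For the probability density $p(\omega)=\omega/(2\sinh(\pi\omega/2))$,
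$$\tanh u=\int\frac{\sin\omega u}{\omega}\,p(\omega)\,d\omega .$$
Restricting to $|\omega|\le\Omega$ defines $\tau_\Omega$ and $F_\Omega(h)=\mathbb E[\xi\,\tau_\Omega(\xi\cdot h)]$. Independence gives
$$F_{\Omega,a}=\int_{-\Omega}^{\Omega}\frac{\sin\omega h_a}{\omega}\prod_{b\ne a}\cos(\omega h_b)\,p\,d\omega .$$
We split off the shared gain $g$ and call the remainder $r$:
$$F_\Omega=g(\eta)\,\eta+r(\eta),\qquad g=\mathbb E\,\tau_\Omega'(\xi\cdot h)=\int_{-\Omega}^{\Omega}\prod_b\cos(\omega h_b)\,p\,d\omega .$$

For real $h$ we have $|F_\Omega-F|\le Ce^{-\Omega}$, $\|DF_\Omega\|\le1$ and $-Ce^{-\Omega}\le g\le1$. The first two derivatives of $\tau_\Omega$ are bounded by $Ce^{\Omega|\operatorname{Im}u|}$. Hölder's inequality and the sub-Gaussian moments of $\xi$ then bound $F_\Omega$, $DF_\Omega$, $D^2F_\Omega$ and $Dg$ by $C$ on the tube $|\operatorname{Im}h|\le1/\Omega$.

Let $\psi_\Omega$ be the time-one map of (2) with $F_\Omega$ in place of $F$. By Grönwall's inequality, there is $L=L(K)\ge2$ such that, for large $\Omega$:

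- $\psi_\Omega$ is holomorphic within distance $1/(L\Omega)$ of $B_3$, where it and its first two derivatives are bounded by $L$;
- $|\psi_\Omega-\phi_1|\le Le^{-\Omega}$ on $B_3$, and $\phi_1$ is $L$-Lipschitz;
- both maps send $B_3$ into $B_{1.8}$.

Now fix a parameter $Z$, large in terms of $K$, and put
$$T=\Big\lfloor\frac{\ln Z}{K-1}\Big\rfloor,\qquad\Omega=60\,T^2\ln L .$$
Then $T$, $\Omega$ and every $C_K$ that appears are at most $Z^{1/10}$. In the proof of Theorem 1, $O^*(\delta)$ denotes a quantity bounded by $Z^C\delta$.

The next lemma says that $g$ and $r$ barely notice a delocalized perturbation, even a large one, if it preserves $\eta\cdot\eta$.

**Lemma 1.** *Let $|\tilde\eta|\le C_K$ and $|\operatorname{Im}\tilde\eta|\le1/\Omega$. Then $\|r(\tilde\eta)\|_1\le Z/2$. Suppose also that $\eta=\tilde\eta+v$, where*
$$|v|\le Z^3,\qquad\|v\|_\infty\le\delta,\qquad|\eta\cdot\eta-\tilde\eta\cdot\tilde\eta|\le\delta,$$
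*and $\delta\le Z^{-C}$ for a large enough $C$. Then $|g(\eta)-g(\tilde\eta)|+\|r(\eta)-r(\tilde\eta)\|_1=O^*(\delta)$.*

*Proof.* Call $a$ heavy if $|\Theta_a|>1$ or $|\tilde\eta_a|>1/(2\Omega)$, and light otherwise. There are at most $C_K\Omega^2$ heavy indices. For light indices, $h_a=\eta_a$ and $|\omega\eta_a|\le1$.

Subtracting the heavy terms from the last hypothesis gives $\sum_{\rm light}(\eta_a^2-\tilde\eta_a^2)=O^*(\delta)$. On $|u|\le1$, the function $\ln\cos u+u^2/2$ has derivative $O(|u|^2)$. So, in passing from $\tilde\eta$ to $\eta$, the product of the light cosines changes by a factor $1+O^*(\delta|\omega|)$. Each heavy cosine changes by $O(\delta|\omega|)$.

Since $|\cos(x+\mathrm iy)|\le e^{y^2/2}$, every partial product of cosines at $\tilde\eta$ has modulus at most $2$. Hence the full product, or the product with one heavy factor omitted, changes by $O^*(\delta|\omega|)$. This proves the claim for $g$.

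For heavy $a$, the factor $\sin(\omega h_a)/\omega$ is $O(1/|\omega|)$ and changes by $O(\delta)$. Thus $r_a$ changes by $O^*(\delta)$, and the tube bounds give $|r_a(\tilde\eta)|\le C_K$. For light $a$,
$$r_a=\int_{-\Omega}^\Omega\Big(\frac{\tan\omega\eta_a}{\omega}-\eta_a\Big)\prod_b\cos(\omega h_b)\,p\,d\omega .$$
The bracket and its derivative are $O(\Omega^2|\eta_a|^2)$. Summing over $a$ proves both claims for $r$. ∎

### Degrees of approximate dynamics

We will count orbits through a notion of degree. The method adapts Gromov's (2003) entropy bound for holomorphic maps, with a gluing of plurisubharmonic (psh) functions familiar from polynomial-like maps (Dinh and Sibony, 2003). A *path* is a finite sequence in $\mathbb C^M$, normed by its largest entry.

Let $\Gamma$ be a map from a set $E$ of points or paths to paths, and let $D\ge1$, $R\ge2$. We say that $\Gamma$ has **degree $D$ at range $R$** if there is a continuous psh function $u$ on the whole complex source space such that:

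- $u\le D(R+\ln^+\|z\|)$ everywhere, and $u\le0$ on $E$;
- $\Gamma$ has a holomorphic extension to $\{u<R\}$ that is bounded by $e^R$.

**Lemma 2.**

*(a) Raising the range from $R$ to $R'$ multiplies the degree by at most $R'/R$.*

*(b) At a common range, composing maps of degrees $D_1$ and $D_2$ gives degree $3D_1D_2$ wherever the composition is defined. The same holds for concatenation, where the second map is applied to the last entry of the first path.*

*(c) A map that is holomorphic and bounded by $e^R$ within distance $\rho\le1$ of $B_3^{n+1}$ has degree $CR/\rho$ at range $R$ on $B_3^{n+1}$.*

*Proof.* For (a), multiply $u$ by $R'/R$.

For (b), note that $u_2\circ\Gamma_1\le2D_2R$ on $\{u_1<R\}$. Define $u=\max(3D_2u_1,u_2\circ\Gamma_1)$ there, and $u=3D_2u_1$ on $\{u_1>2R/3\}$. The definitions agree on the overlap, and the extensions can be composed on $\{u<R\}$.

For (c), let $G_0(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|$ be the Green function of $[-1,1]$. Take $u=(CR/\rho)\max_{i,e}G_0(e\cdot z_i/3)$, with $e$ ranging over real unit vectors. Then $\{u<R\}$ lies within distance $\rho$ of $B_3^{n+1}$. ∎

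We use three facts about the Monge–Ampère measure $(dd^cv)^k$ of continuous psh functions on $\mathbb C^k$, normalized so that $\ln^+|z|$ has mass one (Bedford and Taylor, 1982; Klimek, 1991).

1. If $v\le a\ln^+|z|+O(1)$, the total mass is at most $a^k$.
2. The function $\max_lG_0(z_l)$ has mass one, carried by $[-1,1]^k$.
3. If $v\ge w$ on the boundary of a bounded open set, then on its subset $\{v<w\}$ the mass of $v$ is at least that of $w$.

**Lemma 3.** *Let $\Gamma:E\to B_3^{n+1}$ have degree $D$ at range $R$, with $E\subset B_3$. Let $x_1,\dots,x_J$ lie in a real affine $k$-plane, and let $E$ contain the real balls of radius $\rho\le1$ around them. In the Euclidean norm $|\cdot|_2$ of the whole path, suppose that $\Gamma$ stays within $\varepsilon\le1$ of $\Gamma(x_j)$ on the $j$-th ball, and that the $\Gamma(x_j)$ are $4\varepsilon$-separated. Then*
$$J\le\big[CnD\varepsilon^{-2}(R+\ln(k/\rho))\big]^k .$$

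*Proof.* Compose $\Gamma$ with the identity, using Lemma 2(b) and Lemma 2(c) with distance one. This multiplies the degree by $CR$ and ensures that $|\Gamma|_2^2\le b:=16(n+1)$ on $\{u<R\}$. Put $\tilde u=\max(u,0,\ln(|z|/3))/R$, and restrict everything to the complexified plane.

The function
$$v=\max\big(|\Gamma|_2^2+8\tilde u,\ (4b+8)\tilde u-2b\big)$$
equals its first argument where $\tilde u\le1/2$ and its second where $3/4\le\tilde u<1$. It therefore extends to a global psh function, of mass at most $(CnD)^k$.

Set $v_j=|\Gamma-\Gamma(x_j)|_2^2+8\tilde u$. The sets $U_j=\{v_j<4\varepsilon^2\}$ are disjoint and lie in the compact set $\{\tilde u\le1/2\}$. On $U_j$ the difference $v-v_j$ is pluriharmonic, so $v$ and $v_j$ have the same Monge–Ampère measure there.

In real orthonormal coordinates on the plane, centred at $x_j$, define
$$w=2\varepsilon^2+\vartheta\max_lG_0(\sqrt k\,z_l/\rho),\qquad\vartheta=\frac{c\,\varepsilon^2}{R+\ln(k/\rho)} .$$
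Then $w<v_j$ on $\partial U_j$, whereas $v_j<w$ on the cube that carries the mass of $w$. So each $U_j$ carries mass at least $\vartheta^k$. Summing over $j$ gives the bound. ∎

### Dynamics over a logarithmic time

A general map iterated $T$ times has degree exponential in $T$. Here the degree stays bounded on suitable cells. We choose the cells at random, which avoids having to specify which of the $M$ overlaps are large.

**Lemma 4.** *There is a random set $E\subset B_3$, taking finitely many values, on which $x\mapsto(\psi_\Omega^ix)_{0\le i\le T}$ has degree $D_0$ at range $3\ln Z$, where $D_0$ is absolute. For each $x\in B_2$, the set $E$ contains the ball of radius $Z^{-C}$ around $x$ with probability at least $\pi_0=\exp(-Z^C)$.*

*Proof.* For $\gamma$ in $\mathcal G=[-1,T+1]+\mathrm i[-1,1]$, put
$$U_\gamma=e^{\gamma(A-I)},\qquad y_\gamma(z)=U_\gamma(\Theta'+Az).$$
Then $\|U_\gamma\|\le C_KZ$. Let the vector $Y(z;\gamma,\gamma')$ list the numbers $y_\gamma\cdot y_\gamma$ and $y_\gamma\cdot U_{\gamma'}q$, where $q$ runs over $\Theta'$, the basis vectors $e_a$, and the columns $Ae_a$. It is a polynomial of degree at most two in $z$. Its Euclidean norm, and that of its first derivatives, is at most $Z^3(1+|z|)^2$.

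**Step 1: continuation.** Let $\delta=Z^{-C_1}$, with $C_1$ a large absolute constant. Suppose that $x\in B_3$, $|z|\le3Z$, and $\|Y(z)-Y(x)\|_\infty\le\delta$ on $\mathcal G^2$. We claim that the band-limited solution $m'$ starting at $z$ exists on $[0,T]$ and is bounded by $Z^3$.

Let $m$ be the real solution starting at $x$. Primes denote values along $m'$. Define
$$G(t)=\int_0^tg',\qquad w=e^{G-t}U_G(z-x),\qquad\tilde m=m'-w,\qquad\tilde\eta=\Theta'+A\tilde m .$$
Since $\dot w=-w+g'Aw$,
$$\dot{\tilde m}=-\tilde m+g'\tilde\eta+r'.\tag{3}$$
We propagate the inequalities
$$|\tilde m-m|\le1/Z,\qquad|g'-g|\le1/(2T),\qquad\|r'\|_1\le Z,\tag{4}$$
where $g$ is evaluated along $m$. They hold strictly at time zero, by Lemma 1.

While (4) holds, $G(t)-G(s)$ lies in $\mathcal G$ and has real part at most $t-s+1$. Variation of constants gives $\eta'=e^{G-t}y_G(z)+b$ and $\tilde\eta=e^{G-t}y_G(x)+b$, with the same vector
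$$b=\int_0^te^{G(t)-G(s)-(t-s)}\,U_{G(t)-G(s)}\big(\Theta'+Ar'(s)\big)\,ds .$$
This is a combination of the vectors $U_{\gamma'}q$ with total weight $O^*(1)$. Hence $v=\eta'-\tilde\eta$ satisfies $|v|\le Z^3$, $\|v\|_\infty\le e\delta$, and
$$\eta'\cdot\eta'-\tilde\eta\cdot\tilde\eta=e^{2(G-t)}\big(y_G(z)\cdot y_G(z)-y_G(x)\cdot y_G(x)\big)+2v\cdot b=O^*(\delta).$$

By Lemma 1, $g'$ and $r'$ are within $O^*(\delta)$ of $g(\tilde\eta)$ and $r(\tilde\eta)$. So (3) is the band-limited equation with an error $O^*(\delta)$. Between the fields of $m$ and $\tilde m$ we have $\|DF_\Omega\|\le1+CK/Z$. Grönwall's inequality then amplifies the error by at most $2TZ$, giving $|\tilde m-m|=O^*(\delta)$.

For large $C_1$, all three inequalities in (4) are therefore strict, and they persist up to time $T$. Finally, $|m'|\le4+|w|\le Z^3$.

**Step 2: the cells.** Let $Y_j(z)$ enumerate all entries of $Y$ at the points of a net of $\mathcal G^2$ with mesh $\delta Z^{-6}$. Step 1 applies whenever $|z|\le3Z$ and $|Y_j(z)-Y_j(x)|\le\delta/2$ for all $j$. On $B_3$ we have $|Y_j|\le Z^4$ and $\sum_j|Y_j|^2\le Z^C$.

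Put $\epsilon=\delta^2Z^{-6}$. Draw targets $t_j$ independently and uniformly from an $\epsilon$-net, of size at most $Z^C$, of the disc of radius $Z^4$. Define
$$u(z)=3\max\Big\{0,\ \ln\frac{|z|}3,\ \max_j\ln\frac{|Y_j(z)(Y_j(z)-t_j)|}{5\epsilon Z^4}\Big\},\qquad E=B_3\cap\{u=0\}.$$
This function has the required growth, with an absolute $D_0$.

On $\{u<3\ln Z\}$ we have $|z|<3Z$, and each $Y_j$ lies within $\delta\sqrt{5/Z}$ of $0$ or of $t_j$. So on each connected component of this set, every $Y_j$ varies by at most $\delta/2$. On components that meet $E$, Step 1 provides the holomorphic extension. On the other components, use zero.

Finally, fix $x\in B_2$. At most $Z^C$ indices have $|Y_j(x)|>\epsilon$. With probability at least $\exp(-Z^C)$, all of them satisfy $|Y_j(x)-t_j|\le\epsilon$. In that event, $E$ contains the ball of radius $\epsilon Z^{-4}$ around $x$. ∎

### Long times and entropy

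The band-limiting error grows with time. We remove it by Newton steps with increasingly accurate analytic approximations, in the manner of Moser (1966).

**Lemma 5.** *For $n=2^jT^2$, there are random sets $E_n\subset B_3$ and maps $\Gamma_n:E_n\to B_3^{n+1}$ such that:*

1. *$\Gamma_n(x)$ starts at $x$ and is within $L^{-20n}$ of $(\phi_ix)_{0\le i\le n}$;*
2. *for each $x\in B_2$, $E_n$ contains the ball of radius $L^{-2n}$ around $x$ with probability at least $\pi_0^{n/T}$;*
3. *$\Gamma_n$ has degree $D_n\le e^{Cn/T}$ at range $2n\ln L$.*

*Proof.* For $n=T^2$, concatenate $T$ independent copies of Lemma 4. The error is at most $L^{n+2}e^{-\Omega}\le L^{-20n}$. A ball of radius $L^{-2n}$ expands to radius at most $L^{-n}\le Z^{-C}$, which gives property 2. By Lemma 2, $D_{T^2}\le C_KT^2(3D_0)^T$.

To pass from $n$ to $2n$, concatenate two independent copies. Property 2 persists because $L^nL^{-4n}+L^{-20n}\le L^{-2n}$. The concatenated path has error at most $L^{-18n}$.

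Now take $\psi=\psi_{\Omega_n}$ with $\Omega_n=60n\ln L$, and define the Newton map $y\mapsto y'$ by
$$y'_0=y_0,\qquad y'_{i+1}=\psi(y_i)+D\psi(y_i)(y'_i-y_i).$$
If $y$ has error at most $\epsilon$, Taylor's formula shows that the errors of $y'$ obey $\epsilon'_{i+1}\le L\epsilon'_i+L\epsilon^2+Le^{-\Omega_n}$. Thus $y'$ has error at most $L^{3n}(\epsilon^2+L^{-60n})$. Two Newton steps reduce $L^{-18n}$ to less than $L^{-40n}$, which is property 1.

The Newton map is holomorphic and bounded by $L^{4n}$ within distance $1/(L\Omega_n)$ of $B_3^{2n+1}$. By Lemma 2(c), its degree is at most $C_Kn^2$. Hence $D_{2n}\le C_Kn^4D_n^2$. Summing over the doublings,
$$\frac{\ln D_n}{n}\le\frac{\ln(3D_0)}{T}+\frac{C\ln(C_KT)}{T^2}\le\frac CT .\qquad∎$$

**Proof of Theorem 1.** Take $J$ points of $B_2$ in an affine $k$-plane whose orbits are $(n,\varepsilon)$-separated under $\phi_1$, with $n=2^jT^2$ large. By averaging, some realization of $E_n$ contains the balls of radius $L^{-2n}$ around at least $\pi_0^{n/T}J$ of them. Lemma 3 applies to those points with $\varepsilon/8$ in place of $\varepsilon$. Therefore
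$$\ln J\le\frac nT\,(Z^C+Ck)+o(n),$$
where $K,M,k,Z,\varepsilon$ are fixed as $n\to\infty$.

Choose $Z=k^{1/C}$, which is admissible for $k\ge k_0(K)$. Rounding an arbitrary time up to the form $2^jT^2$ loses at most a factor of two. So separated sets in any $k$-plane grow at an exponential rate of at most
$$H=C(K-1)\,k/\ln k .$$
The case $k=M$ bounds $h_{\rm top}$.

For the exponents we use Yomdin's (1987) theorem on local volume growth. It states that, for a $C^\infty$ map of a compact manifold, a smooth disc and any $\gamma>0$, there is $\varepsilon>0$ such that the part of the disc in any $(n,\varepsilon)$-Bowen ball has an $n$-th image of volume $O(e^{\gamma n})$. It applies here after modifying the vector field outside $B_3$. Hence every flat $k$-cube in $B_2$ has volume growth rate at most $H$.

By Markov's inequality and the Borel–Cantelli lemma, the $k$-dimensional Jacobian along the cube grows at rate at most $H$ at almost every point. Apply Fubini's theorem to each of the finitely many coordinate $k$-directions. This gives $\Lambda_k\le H$ almost everywhere in $B_2$. Every orbit enters $B_2$ and the flow preserves null sets, so the bound holds almost everywhere. ∎

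The same last step gives $\Lambda_k\le h_{\rm top}$ almost everywhere, a known fact (see Burguet, 2020). So the entropy claim in Theorem 2 follows from its first claim.

### Asymmetric associative memories as chaotic delay lines

We now construct about $M/\ln M$ modules. Each is a chain of about $\ln M$ patterns that amplifies a weak cubic response and carries about $\ln M$ chaotic signals in successive time slots.

Amplification along feedforward chains is a known mechanism (Ganguli et al., 2008). So are the trade between delay and the size of Lyapunov exponents (Farmer, 1982) and the use of clocked delayed feedback to realize expanding circle maps (Kuznetsov and Pikovsky, 2008). Our task is to realize these mechanisms inside (2), uniformly in $M$.

#### Example: sequence encoding as an amplifying filter

Fix $\omega_0\in(\pi,4\pi/3)$ and a real Schwartz function $W_0$ with spectrum in $[-\omega_0,\omega_0]$ and $W_0(n)=\delta_{n0}$ at the integers. Put $\chi(t)=1+2\cos2\pi t$. If $f$ is bounded with spectrum in $[-2\omega_0,2\omega_0]$, Poisson summation gives
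$$W_0*(\chi f)(t)=\sum_nf(n)\,W_0(t-n).\tag{5}$$
Only the harmonics $0,\pm1$ contribute, because $3\omega_0<4\pi$. Also $\sum_nW_0(t-n)=1$.

**Lemma 6.** *For each large integer $d$ there is a kernel $W(t)=\mathbf 1_{t\ge0}\sum_{j=d}^{J}w_j\,t^je^{-t}/j!$ with $J\le Cd$ and $C^{-d}\le|w|\le C^d$, such that $\|W-W_0(\cdot-d)\|_{L^1}\to0$ as $d\to\infty$.*

*Proof.* For $t\ge0$, consider
$$(t/d)^de^{d-t}\sum_\pm W_0\big(\pm2\sqrt{dt}-2d\big).$$
The prefactor is at most one. At $t=d+s$ the expression tends to $W_0(s)$, and both arguments of $W_0$ have modulus at least $c\min(|s|,\sqrt{|s|})$. Dominated convergence gives convergence in $L^1$.

The sum over signs is an entire function $\sum_j c_jt^j$. Bernstein's inequality gives $|c_j|\le C(4\omega_0^2d)^j/(2j)!$. Therefore
$$|w_{d+j}|=(e/d)^d(d+j)!\,|c_j|\le C^d\,(8\omega_0^2d)^j/j! .$$
These bounds sum to at most $C^d$, and their tail beyond $j=Cd$ tends to zero for a large enough $C$. Each function $t^je^{-t}/j!$ has unit mass, so we may truncate. The lower bound on $|w|$ follows from $\|W\|_{L^1}\ge1/2$. ∎

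Set $w_j=0$ for $j<d$. The chain $\dot y_j=-y_j+y_{j+1}+w_j\iota(t)$, with $0\le j\le J$ and $y_{J+1}=0$, has output $y_0=W*\iota$. An additional forcing of size $\epsilon$ in every equation changes its state by at most $(J+1)\epsilon$.

#### Example: chaotic system

On $\mathbb R^5=\mathbb C\times\mathbb C\times\mathbb R$, define the quadratic map
$$P(z,z',s)=\big(z'(2-s),\ z^2,\ |z|^2\big).$$
The first coordinate of $P\circ P$ is $Q(z)=z^2(2-|z|^2)$. This map doubles angles, and the unit circle is superattracting for it. We realize $q\le e^d$ copies of
$$\dot y_j=-y_j+y_{j+1}+w_j(1+2\operatorname{Re}\zeta)\,P(y_0),\qquad y_j\in\mathbb R^5,\tag{6}$$
driven by a common clock $\zeta\approx e^{2\pi\mathrm it}$.

**The nonlinearity.** Use $\mathbb E[\xi_a(\xi\cdot h)^3]=3|h|^2h_a-2h_a^3$, and average the Taylor remainder of $\tanh$ over $\xi_a$. This gives
$$F_a(h)-h_a=h_a\Big(-|h|^2+\tfrac23h_a^2+R_a(h)\Big),\qquad|R_a|\le C|h|^4,\quad|\nabla R_a|\le C|h|^3.\tag{7}$$

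Let $\mathcal P(x,s_0,s_1)=(s_0+2s_1)s_0^2P(x/s_0)$, a homogeneous cubic map on $\mathbb R^7$. We need fixed matrices $V\in\mathbb R^{\ell\times7}$ and $U\in\mathbb R^{\ell\times5}$, whose twelve columns are orthonormal, such that
$$\tfrac23\,U^\top(Vv)^3=c_0\,\mathcal P(v),\qquad c_0>0,\tag{8}$$
where the cube is taken entrywise.

To find them, note that the polynomials $l+l^3$, with $l$ a linear form, span all sums of a linear and a cubic form. Take a finite spanning family as the rows of $V$. A linear change of variables preserves the spanning property and makes the columns of $V$ orthonormal. We can then solve $U^\top V=0$ together with (8), and decrease $c_0$ so that $\|U\|\le1$. Finally, append five zero rows to $V$ and the rows of $(I-U^\top U)^{1/2}$ to $U$.

**The couplings.** Let $\kappa$ be a large absolute constant, and set
$$b=\frac{K-1}4,\qquad\gamma=\frac{K-1}{8\kappa},\qquad\alpha^2=\frac{\gamma|w|}{c_0\,b\,\kappa^d},\qquad\alpha_0=\alpha^{3/4}.$$
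From now on, $O^*(x)$ means at most $C^dx$ for $d\ge d_0(K)$, with $C$ independent of $\kappa$. Thus $\kappa^{-d}=O^*(\alpha^2)$. Choosing $\kappa$ large makes each of the finitely many $O^*(\alpha^{1/4})$ terms below tend to zero as $d\to\infty$.

A module has active variables $\mu=(\mu_0,\dots,\mu_J)\in(\mathbb R^5)^{J+1}$. Embed them in overlap space by an isometry $\mathcal E$, as follows.

- Each $\mu_j$ with $j<d$ gets five patterns of its own.
- The component of $(\mu_d,\dots,\mu_J)$ along $w/|w|$ is placed by $U$ in a *mixing block* of $\ell$ patterns.
- The component orthogonal to $w$ gets patterns of its own, in any orthonormal basis.

Thus $\mu=\mathcal E^\top m$. The remaining directions of the mixing block will not feed back.

Let $(B\mu)_j=-\mu_j+\kappa_j\mu_{j+1}$, where $\kappa_j=\kappa$ for $j<d$ and $\kappa_j=1$ otherwise. Two further patterns carry the clock, with overlaps $\alpha_0\zeta\in\mathbb C$. With $\nu=1+2\pi\mathrm i\gamma$, prescribe the fields
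$$h_{\rm module}=\mathcal E(I+\gamma B)\mu+V(b\mu_0,\ \alpha,\ \alpha\operatorname{Re}\zeta),\qquad h_{\rm clock}=\big(\nu+\tfrac12|\nu|^2\alpha_0^2\big)\alpha_0\zeta .$$
These are affine in $m$, so they define $A$ and $\Theta$. The chain and clock blocks have norm at most $1+b$. The terms $b\mu_0$ add at most $b$, and distributing the clock adds at most $\sqrt q\,\alpha/\alpha_0\to0$. Hence $\|A\|\le K$.

**The resulting equations.** Write $\mu_j=(\alpha/b)\kappa^{-\min(j,d)}y_j$, and use the time $\gamma t$. We work in a region $\|y\|_\infty\le C^d$, $|\zeta|\le2$, where $|h|=O^*(\alpha_0)$. Since $\mathcal E^\top V=0$, the linear part of (2) is exactly the linear part of (6).

Outside the mixing blocks, the field on a pattern has the same scale as the variable it carries. By (7), these patterns contribute errors $O^*(\alpha_0^2)$ to the equations for $y$.

In a mixing block, $h=\alpha V(y_0,1,\operatorname{Re}\zeta)+U\,O^*(\alpha^3)$. Equations (7) and (8), with $U^\top V=0$, give
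$$U^\top(F(h)-h)=c_0\alpha^3(1+2\operatorname{Re}\zeta)P(y_0)+O^*(\alpha_0^2\alpha^3+\alpha_0^4\alpha).$$
By the choice of $\alpha$, every module therefore obeys (6) with error $O^*(\alpha)$. The same bounds hold for first derivatives in $(y,\zeta)$, since each field and its derivative have the same scale.

For the clock, (7) gives
$$\dot\zeta=2\pi\mathrm i\zeta+\frac{\alpha_0^2}{\gamma}\Big[\tfrac12|\nu|^2\big(\zeta-\nu|\zeta|^2\zeta\big)+\tfrac16\bar\nu^3\bar\zeta^3\Big]+O^*(\alpha^2),\tag{9}$$
again with the same error bound in $C^1$. Adding to $|\zeta|^2$ a suitable $O^*(\alpha_0^2)$ multiple of $\bar\zeta^4$ and its conjugate removes the oscillating term. The corrected quantity $\varrho$ satisfies
$$\dot\varrho=\alpha_0^2|\nu|^2\gamma^{-1}(\varrho-\varrho^2)+O^*(\alpha^2).$$
So $|\varrho-1|\le\alpha^{1/4}$ persists while $y$ stays in the region. From now on, $t$ denotes the clock phase divided by $2\pi$. In this time, (6) holds with $\chi(t)$ in place of $1+2\operatorname{Re}\zeta$ and with error $O^*(\alpha^{1/4})$.

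#### Expanding directions

**Trapping.** Fix a small absolute $\varepsilon$, and take $d$ large. In each module write $x=y_0$, and let $z$ be its first complex coordinate. Give $x$ the artificial history $x(t)=x_*=(1,1,1)$ for $t<0$, which is a fixed point of $P$. Start with $\zeta$ real and close to one, and with $y$ close to the state that the linear chain reaches under the past input $\chi x_*$. The flow sweeps these initial conditions into a nonempty open set.

Put $X=2\sup_t\sum_n|W_0(t-n)|+2$, and suppose that $|x|\le X$ in all modules up to time $t_1$. Then $\|y\|_\infty\le C^d$, and
$$x=W*(\chi P(x))+O(\varepsilon)\quad\text{on }(-\infty,t_1].$$
For negative times, this follows from (5) and Lemma 6.

Define $\bar x=W_0(\cdot-d)*(\mathbf 1_{t\le t_1}\chi P(x))$. This function is bounded, has spectrum in $[-\omega_0,\omega_0]$, and is within $O(\varepsilon)$ of $x$ up to time $t_1$. Since $P$ is quadratic, (5) applies to $P(\bar x)$. The integral and the unit-spaced sums of $|W_0(\cdot-d)|$ over negative arguments are at most $\varepsilon$. Hence
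$$x(t)=\sum_{n\le t_1}P(x(n))\,W_0(t-d-n)+O(\varepsilon),\qquad t\le t_1.\tag{10}$$

At integer times this gives $x(n)=P(x(n-d))+O(\varepsilon)$, and so $z(n)=Q(z(n-2d))+O(\varepsilon)$. Because $|Q(z)|=1-(|z|^2-1)^2$ near the circle, induction gives $|z(n)|=1+O(\varepsilon)$ and $|P(x(n))|\le2$. Then (10) yields $|x|<X$. These estimates therefore hold for all time.

**Tangent vectors.** The vector $e_*=(\mathrm i,\sqrt2\,\mathrm i,0)$ satisfies $DP(x_*)e_*=\sqrt2\,e_*$. In each module choose real numbers $\sigma_0,\dots,\sigma_{d-1}$, and set
$$v_n=2^{\lfloor n/d\rfloor/2}\sigma_{n\bmod d}\,e_*,\qquad\delta x(t)=\sum_{n<d}v_nW_0(t-n)\quad(t<0).$$
Let $\delta y(0)$ be the state that the linear chain reaches under the past input $\chi DP(x_*)\delta x$, and let $\delta\zeta(0)=0$. This tangent vector depends linearly on $\sigma\in\mathbb R^{qd}$. Take $\sigma\neq0$, and let $\mathcal N(t)$ be the supremum of $|\delta x|$ over all modules and all times up to $t$. Then $\mathcal N(0)\ge c\|\sigma\|_\infty$.

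Suppose that $|\delta\zeta|\le\alpha^{1/4}\mathcal N$ on $[0,t_1]$. The $C^1$ error bounds then give $\|\delta y\|_\infty=O^*(\mathcal N)$ and
$$\delta x=W*(\chi DP(x)\delta x)+O(\varepsilon\mathcal N(t_1))\quad\text{on }(-\infty,t_1].$$
For negative times, use (5) and $v_{n+d}=DP(x_*)v_n$. Since $DP$ is affine, the argument for (10) also gives
$$\delta x(t)=\sum_{n\le t_1}DP(x(n))\,\delta x(n)\,W_0(t-d-n)+O(\varepsilon\mathcal N(t_1)).\tag{11}$$

Put $\varphi(n)=\operatorname{Im}(\delta z(n)/z(n))$. On the unit circle, $DQ(z)\delta z/Q(z)=2\mathrm i\operatorname{Im}(\delta z/z)$. Applying (11) twice, we obtain
$$\frac{\delta z(n)}{z(n)}=2\mathrm i\,\varphi(n-2d)+O(\varepsilon\mathcal N(t_1)),\qquad n\le t_1.\tag{12}$$

Let $\Phi(t)$ be the supremum of $|\varphi(n)|$ over all modules and all $n\le t$. By (11), the other coordinates of $\delta x(n)$ are controlled by $\delta z(n-d)$, and $\delta x(t)$ is controlled by its samples. Together with (12), this shows that $\mathcal N$ and $\Phi$ are comparable up to absolute constants. For small $\varepsilon$, (12) then gives
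$$\Phi(t)\ge\tfrac32\,\Phi(t-2d),\qquad0\le t\le t_1.\tag{13}$$

It remains to justify the assumption on $\delta\zeta$. By (9), $\frac d{dt}|\delta\zeta|\le O^*(\alpha_0^2)(|\delta\zeta|+\mathcal N)$. By (13), $\mathcal N(s)\le C(2/3)^{(t-s)/2d}\mathcal N(t)$ for $0\le s\le t\le t_1$. Grönwall's inequality gives $|\delta\zeta|=O^*(\alpha_0^2)\mathcal N$, which strictly improves the assumption. Hence (13) holds for all time.

**Proof of Theorem 2.** By (13), the supremum defining $\Phi(t)$ is attained within the last $2d$ units of time. Over such an interval, tangent vectors change by a bounded factor that depends only on the network. So every vector in our $qd$-dimensional family grows, uniformly in the direction of $\sigma$, at a rate of at least $c\gamma/d$ in the original time. The min–max principle gives $\liminf t^{-1}\ln s_{qd}\ge c\gamma/d$.

Each module uses at most $Cd$ patterns. Take $d=\lceil\ln M\rceil$ and $q=\lfloor(M-2)/(Cd)\rfloor$, and give zero field to any unused patterns. Then $k=qd\ge cM$ and $\gamma/d\ge c(K-1)/\ln M$. ∎

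## Discussion

Theorems 1 and 2 determine, up to absolute constants, how far the four-pattern chaos of Aguilera et al. (2025) can be scaled at fixed gain. A positive fraction of the exponents can be positive, but the $k$-th is at most of order $1/\ln k$, and no search over couplings can do better. In particular, an associative memory that reproduces the exponents of an extensively chaotic CTRNN at fixed gain must slow them down by a factor logarithmic in the size of that CTRNN. Additional patterns do not help.

The obstruction comes from the independence of the patterns. Aguilera et al. (2025) note that patterns with disjoint supports recover ordinary CTRNNs, in which each variable has its own saturating nonlinearity. Independent patterns are spread over the same spins and share a single gain.

Our results concern the deterministic equation obtained by letting the number of spins tend to infinity at fixed $M$. They make no claim about extensive memory load or finite-size noise. The overlaps in our construction are polynomially small in $M$, so observing them would require very large networks. Future work could determine the best constants, the regime in which the gain grows with $M$, and whether normal coupling matrices obey a stronger bound.
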